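# Which Beta Divergences Are True Deviances up to a Constant Factor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized beta divergence makes sense for every positive function $v$, but it is half of a true deviance only when $v$ is the variance function of an exponential dispersion model. This paper determines which beta divergences are true deviances up to a constant factor. Every positive convex $v$ is within the factor $c=1.40467\ldots$ of the variance function of an infinitely divisible model, where $(c-1)e^{c-1}=e^{-1/2}$, and no smaller constant works. At a fixed dispersion $\varphi$, the classical necessary condition $v''\ge-2/\varphi$ is sufficient up to the factor 4. For arbitrary $v$, the question is decided by a three-point inequality.

## I. Introduction

Yılmaz [1] attaches to a variance function $v$ the generalized beta divergence
$$d_\beta^v(x,\mu)=\int_\mu^x\frac{x-t}{v(t)}\,dt$$
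and identifies it with half of the unit deviance. A learning algorithm can then be indexed by a whole function instead of one Tweedie exponent. Like Wedderburn's quasi-likelihood [2], the integral is defined for any positive continuous $v$, yet for most $v$ no dispersion model stands behind it. We ask how far such a divergence can be from one that does have a model. For convex $v$ we find a true variance function $V$ with
$$c^{-1}d_\beta^v\le d_\beta^V\le c\,d_\beta^v,\qquad c=1+w,\qquad we^w=e^{-1/2},$$
and we show that this constant is the best possible.

Earlier work concerns mainly the exact problem. The Bregman divergences that correspond to exponential families are those whose conjugate generator is a cumulant function [3], a condition that is hard to read off from $v$. Quadratic, cubic and power variance functions are classified in [4], [5], [6], and other polynomials are studied in [7], [8]. Bar-Lev's general sufficient condition is absolute monotonicity [9]; see [10] for a recent account. Jørgensen and Martínez [11] relate power asymptotics of an infinitely divisible variance function to its Lévy measure. Extended quasi-likelihood [12] and the models of [13] allow more functions $v$ by relaxing the notion of a model.

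Closest in spirit are the theorems that a log-convex weight is comparable to a power series with positive coefficients [14], [15]. Applied here, they would compare variances at equal canonical parameters. Variance functions must be compared at equal means, and the mean depends on the unknown model. We know of no earlier description of variance functions up to constants.

We prove the following.

- Every positive convex function is within the factor $c$ of an infinitely divisible variance function.
- Every positive function with $v''\ge-2/\varphi$ is within the factor 4 of the variance function of a model with dispersion $\varphi$. Up to a constant, Pearson's inequality between skewness and kurtosis is therefore the only obstruction.
- A three-point inequality characterizes the beta divergences that are comparable to a deviance.
- The polygon through the points $(k,k!)$ requires the factor $c$, even if models that are not infinitely divisible are allowed.

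Sections II and III fix notation and background. Section IV studies families with finitely many atoms. Section V proves the approximation theorem, and Section VI proves that $c$ is sharp. One elementary inequality is proved in the Appendix.

## II. Notation

Throughout, $I$ is an open interval, possibly unbounded, $y_+=\max(y,0)$, and $D$ denotes differentiation. We put $s=1/c$ and note that $7/5<c<3/2$. The inequality $v''\ge\eta$ means that $v(t)-\eta t^2/2$ is convex.

We say that $V$ is *within the factor $\gamma$* of $v$ if $v/\gamma\le V\le\gamma v$ on $I$. For positive continuous functions this is equivalent to
$$d_\beta^v/\gamma\le d_\beta^V\le\gamma\,d_\beta^v\quad\text{on }I\times I.$$
One direction follows by integration, and the other from $d_\beta^v(x,\mu)\sim(x-\mu)^2/(2v(\mu))$ as $x\to\mu$. The alpha divergence $\mu\,d_\beta(x/\mu,1)$ of [1] inherits the same bounds.

## III. Background

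### A. Dispersion Models

Let $P$ be a nondegenerate law whose transform $L(\theta)=\int e^{\theta x}P(dx)$ is finite on an open interval $\Theta$, and let $\psi=\log L$. The exponential tilts of $P$ form a natural exponential family with mean domain $\Omega=\psi'(\Theta)$ and variance function $\psi''\circ(\psi')^{-1}$. The member with mean $\mu$ is written $P_\mu$.

**Definition 1.** For $0<\varphi<\infty$, the class $\mathcal V_\varphi(I)$ consists of the functions $V$ such that $\varphi V$ is the restriction to $I$ of the variance function of a family with $\Omega\supset I$. We put $\mathcal V_\infty(I)=\bigcap_\varphi\mathcal V_\varphi(I)$.

Thus $V\in\mathcal V_\varphi$ says that $2d_\beta^V$ is the unit deviance of a model that exists at dispersion $\varphi$. Sample means give $\mathcal V_\varphi\subset\mathcal V_{\varphi/N}$ for positive integers $N$. The class $\mathcal V_\infty$ consists of the infinitely divisible variance functions. For these, $\psi''(\theta)=\int e^{\theta x}K(dx)$ with a positive measure $K$ [16].

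A family with variance function $V$ has cumulants $\kappa_2=V$, $\kappa_3=VV'$ and $\kappa_4=VV'^2+V^2V''$. Pearson's inequality $\kappa_2\kappa_4+2\kappa_2^3\ge\kappa_3^2$ therefore gives
$$V\in\mathcal V_\varphi(I)\ \Longrightarrow\ V''\ge-2/\varphi\qquad(0<\varphi\le\infty).\tag{1}$$

### B. Limits of Variance Functions

We need a form of Mora's convergence theorem [17].

**Lemma 1.** *Let $I_k\uparrow I$ and $V_k\in\mathcal V_{\varphi_k}(I_k)$, where the $\varphi_k$ are finite and tend to $\varphi\in(0,\infty]$. Suppose that the functions $\log V_k$ are eventually uniformly bounded on each compact subset of $I$. Then a subsequence converges locally uniformly to a member of $\mathcal V_\varphi(I)$.*

*Proof.* The functions $V_k+t^2/\varphi_k$ are convex and locally bounded, so a subsequence of $V_k$ converges locally uniformly to some $V>0$. Fix $\mu_0\in I$. The member with mean $\mu_0$ has cumulant generating function
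$$\int_{\mu_0}^\mu\frac{t\,dt}{\varphi_kV_k(t)}\quad\text{at the point}\quad\theta=\int_{\mu_0}^\mu\frac{dt}{\varphi_kV_k(t)}.$$
If $\varphi<\infty$, these functions converge, on an open interval containing 0, to the one built in the same way from $\varphi V$. By the continuity theorem for moment generating functions, $V\in\mathcal V_\varphi(I)$. If $\varphi=\infty$, replace $\varphi_k$ by $\varphi_k/N_k$, which can be made to tend to any prescribed positive number. ∎

### C. Chebyshev Spaces

We use a theorem of Pólya [18]. Let $\mathcal F_1\subset\dots\subset\mathcal F_r$ be spaces of smooth functions on an interval, with $\dim\mathcal F_j=j$. Suppose that no nonzero element of $\mathcal F_j$ has a zero of order $j$ or more, that is, all the Wronskians are nonvanishing. Then a nonzero element of $\mathcal F_r$ has at most $r-1$ zeros, counted with multiplicity.

## IV. Basic Elements

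In this section $P$ has atoms $x_1<\dots<x_n$, where $n\ge2$, and no other mass. Its variance function on $\Omega=(x_1,x_n)$ is $V$.

### A. Interlacing Zeros

The function $G_\mu(\zeta)=\int(\zeta-x)^{-1}P_\mu(dx)$ decreases between its poles. It has exactly one zero $\zeta_i(\mu)$ in each interval $(x_i,x_{i+1})$. The expansion of $1/G_\mu$ below is the first step of the Jacobi continued fraction, whose behaviour under tilting underlies Moser's solution of the Toda lattice [19].

**Lemma 2.** *Each $\zeta_i(\mu)$ decreases in $\mu$. There are $K_i=K_i(\mu)>0$ such that*
$$\frac1{G_\mu(\zeta)}=\zeta-\mu-\sum_i\frac{K_i}{\zeta-\zeta_i},\qquad\sum_iK_i=V,\qquad\sum_i\frac{K_i}{V}\zeta_i=\mu+V'.\tag{2}$$
*Moreover, for $1\le i<n$,*
$$V\ge(\mu-x_i)(\zeta_i-x_i),\qquad V\ge(x_{i+1}-\mu)(x_{i+1}-\zeta_i).\tag{3}$$

*Proof.* Let $\zeta=\zeta_i(\mu)$ and $\mu'>\mu$. For some $\theta>0$, the number $G_{\mu'}(\zeta)$ is a positive multiple of
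$$\int\frac{e^{\theta(x-\zeta)}-1}{\zeta-x}\,P_\mu(dx)<0.$$
Hence $\zeta_i(\mu')<\zeta$.

The residue of $1/G_\mu$ at $\zeta_i$ is $1/G_\mu'(\zeta_i)<0$. With $y=\zeta-\mu$, at infinity we have $G_\mu=y^{-1}+Vy^{-3}+VV'y^{-4}+\cdots$, so $1/G_\mu=y-Vy^{-1}-VV'y^{-2}+\cdots$. This proves (2).

Putting $\zeta=x_i$ in (2) gives $\mu-x_i=\sum_jK_j/(\zeta_j-x_i)\le V/(\zeta_i-x_i)$. The second inequality in (3) is the mirror image of the first. ∎

### B. Gap Inequalities

The constant $c$ enters through the next lemma, which is proved in the Appendix.

**Lemma 3.** *Let $a<b$, and let $F(t)=\sum_jK_je^{\zeta_jt}$ be a finite sum with $K_j>0$ and no $\zeta_j$ in $(a,b)$. Put $H_y(\theta)=F(\theta)-y\int_0^\theta F$. Then, for $\theta_1\le0\le\theta_2$,*
$$\max\{H_{sa}(\theta_1),\,H_{sb}(\theta_2)\}\ge s^2F(0).$$

It allows us to bound the variance at one mean by data at two surrounding means.

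**Lemma 4.** *Let $l_1<0<l_2$ lie in $\Omega$, and let $1\le i\le n-2$. Put $a=\zeta_i(l_1)$, $b=\zeta_{i+1}(l_2)$, $V_0=V(0)$ and $V_j=V(l_j)$. Then*
$$\max\{V_1+l_1^2-sal_1,\ V_2+l_2^2-sbl_2\}\ge s^2V_0,\tag{4}$$
$$\max\{2V_1+\tfrac12l_1^2-al_1,\ 2V_2+\tfrac12l_2^2-bl_2\}\ge V_0/8.\tag{5}$$

*Proof.* Take $P=P_0$, and form $F$ from $K_j(0)$ and $\zeta_j(0)$. Then $F(0)=V_0$. By monotonicity, no $\zeta_j(0)$ lies in $(a,b)$.

By (2), $\zeta G_0-1=G_0\sum_jK_j/(\zeta-\zeta_j)$. Inverting one-sided Laplace transforms, and then differentiating, gives
$$L'(\theta)=\int_0^\theta F(t)L(\theta-t)\,dt,\qquad L''(\theta)=V_0L(\theta)+\int_0^\theta F'(t)L(\theta-t)\,dt.$$
Both identities hold for all real $\theta$ by analyticity. At the mean $l=L'(\theta)/L(\theta)$ we have $V(l)+l^2=L''(\theta)/L(\theta)$. Therefore
$$V(l)+l^2-yl=V_0+\int_0^\theta(F'-yF)(t)\,\frac{L(\theta-t)}{L(\theta)}\,dt.$$
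Since $L$ is convex with its minimum at 0, the positive weight $L(\theta-t)/L(\theta)$ decreases from 1 as $t$ moves from 0 to $\theta$. By Bonnet's second mean value theorem, the right side equals $H_y(\xi)$ for some $\xi$ between 0 and $\theta$. Lemma 3 now gives (4).

For (5), put $z=x_{i+1}\in(a,b)$. By reflection we may assume $z\ge0$. Let $M$ be the left side of (5), and suppose that $M<V_0/8$. By (3), $V_1\ge|l_1|(z-a)$, so
$$M\ge V_1+\tfrac12l_1^2+z|l_1|.$$
Consequently
$$V_1+l_1^2-sal_1\le2M<s^2V_0,\qquad V_1+l_1^2-8zl_1\le8M<V_0.$$
Inequality (4) and the convexity of $V(t)+t^2-8zt$ then give
$$V_2+l_2^2-sbl_2\ge s^2V_0,\qquad V_2+l_2^2-8zl_2\ge V_0.\tag{6}$$

If $z\le3l_2/8$, then (3) gives $V_2\ge\frac58l_2(b-z)$, so $bl_2\le\frac85V_2+\frac38l_2^2$. Hence $M\ge(V_2+l_2^2)/8\ge V_0/8$.

If $z>3l_2/8$, the second inequality in (6) gives $V_2\ge2l_2^2$. The first then gives
$$M\ge(2-c)V_2-(c-\tfrac12)l_2^2+sV_0\ge(\tfrac92-3c)l_2^2+sV_0>V_0/8.$$
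Both cases contradict the assumption. ∎

### C. Perturbation of the Variance Function

For any nondegenerate compactly supported $P$, define
$$\mathcal Tp=\left(\frac{(p/L)'}{\psi''}\right)'.$$
This second-order operator has kernel $\operatorname{span}(L,L')$. Replacing $L$ by $L+\varepsilon p$ changes $\psi$ by $\varepsilon p/L$ to first order, and changes the canonical parameter of a fixed mean by $-\varepsilon(p/L)'/\psi''$. Hence, uniformly on compact sets of means,
$$\log V_\varepsilon(\mu)=\log V(\mu)+\varepsilon\,\mathcal Tp(\theta(\mu))+O(\varepsilon^2).\tag{7}$$

**Lemma 5.** *Let $P$ have the $n$ atoms above, and let $Z$ be a multiset of $d$ real numbers containing all of them. Let $\mathcal E$ be the kernel of $\prod_{x\in Z}(D-x)$. Given $r$ distinct real points, $0\le r\le d-3$, there is $p\in\mathcal E$ such that $\mathcal Tp$ has simple zeros at these points and no other real zeros.*

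*Proof.* For $2\le j\le n$, let
$$\mathcal E_j=\operatorname{span}(L,L',e^{x_1\theta},\dots,e^{x_{j-2}\theta}).$$
Suppose that a combination $\alpha L+\beta L'+\cdots$ of these functions vanishes to order $j$ at some point. Apply $Q=\prod_{i\le j-2}(D-x_i)$. Then $\alpha\,QL+\beta\,(QL)'$ has a double zero. Now $QL$ is a positive combination of at least two exponentials, so $(\log QL)''>0$, which forces $\alpha=\beta=0$. What remains solves $Qp=0$ with zero initial data, and so vanishes.

Thus $\dim\mathcal E_j=j$, and no nonzero element of $\mathcal E_j$ vanishes to order $j$. In particular $\mathcal E_n=\ker\prod_{i\le n}(D-x_i)$. Adjoining the remaining factors one at a time continues the chain to $\mathcal E_d=\mathcal E$ with the same properties.

If $p\in\mathcal E_j$ and $\mathcal Tp$ vanishes to order $j-2$ at a point, subtract an element of $\ker\mathcal T$ so that $p$ has a double zero there. Then $p$ vanishes to order $j$, so $p=0$. Pólya's theorem therefore applies to the chain $\mathcal T\mathcal E_3\subset\dots\subset\mathcal T\mathcal E_{r+3}$. The last space has dimension $r+1$, so it contains a nonzero function vanishing at the given points. That function has no further or multiple zeros. ∎

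## V. Approximation of Beta Divergence

We follow Chebyshev's alternation method. Optimality bounds the number of atoms of a best approximation from above, while a large error would force more atoms than this bound allows.

### A. Best Approximation

Fix a nondegenerate compact interval $J$ and a positive real-analytic function $g$ on $\mathbb R$. For large $R$, consider the problem
$$\text{minimize }\ \Gamma=\max_JV/g\ \text{ over laws on }[-R,R]\text{ with }\Omega\supset J\text{ and }V\ge g\text{ on }J.\tag{8}$$
A law on two points $\pm R_0$ has $V=R_0^2-t^2$ and is feasible for large $R_0$. Hence the infimum stays bounded as $R\to\infty$.

The infimum is attained. Tilt a minimizing sequence to a common mean $\mu_0\in J$. The canonical parameters of the points of $J$ are then bounded in absolute value by $\int_Jdt/g$. A weak subsequential limit has variance at least $g(\mu_0)$, and the cumulant functions converge locally uniformly with all derivatives. So the limit is a minimizer.

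Fix a minimizer $P$. Call $t\in J$ *upper* if $V(t)=\Gamma g(t)$, and *lower* if $V(t)=g(t)$. The analytic function $V/g$ tends to 0 at the ends of $\Omega$, so it is not constant. Hence $\Gamma>1$, and there are finitely many upper and lower points.

**Definition 2.** An *alternation* is a nonempty sequence $t_1<\dots<t_m$ of alternately upper and lower points. Its right end is *blocked* if $t_m$ is lower and $R$ is an atom of $P$. Its left end is *blocked* if $t_1$ is lower and $-R$ is an atom.

**Lemma 6.** *The law $P$ consists of finitely many atoms, say $n$. There is an alternation with $k$ upper points and $f_0$ blocked ends such that $n\le k+f_0$.*

*Proof.* Let $\theta_j$ be the canonical parameters of the upper and lower points. Let $p$ be the transform of a finite positive measure on $[-R,R]$. The function $\mathcal Tp$ cannot be negative at all upper points and positive at all lower points. Otherwise (7) would give $g<V_\varepsilon<\Gamma g$ on $J$ for small $\varepsilon>0$.

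The vectors $(\mathcal Tp(\theta_j))_j$ form a convex cone. By separation there are numbers $\sigma_j$, not all zero, nonnegative at upper points and nonpositive at lower points, with $\sum_j\sigma_j\mathcal Tp(\theta_j)\ge0$ for all such $p$. Discard the points with $\sigma_j=0$, and choose one point from each maximal run of equal signs. This gives an alternation $t_1<\dots<t_m$. If $f$ of its two ends are lower, then
$$m+1=2k+f,$$
where a single point counts as both ends.

Taking $p=e^{\theta x}$ shows that
$$\Lambda(x)=\sum_j\sigma_j\left.\frac{(x-\mu)^2-V'(\mu)(x-\mu)-V(\mu)}{V(\mu)L(\theta)}\,e^{\theta x}\right|_{\theta=\theta_j,\ \mu=\psi'(\theta_j)}$$
is nonnegative on $[-R,R]$. Near $+\infty$ it has the sign of the last $\sigma_j$, and near $-\infty$ that of the first. Its real zeros therefore form a finite multiset $Z$, of size $d$ say. Since $\mathcal TL=0$, we have $\int\Lambda\,dP=0$. So $P$ is carried by $Z$.

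Differentiation in $x$ shows that $\sum_j\sigma_j\mathcal Tp(\theta_j)=0$ for every $p$ in the space $\mathcal E$ of Lemma 5. If $m-1\le d-3$, that lemma would provide $p$ making every term of this sum positive. Hence $d\le m+1=2k+f$.

We now count zeros from below. Each atom in $(-R,R)$ contributes at least two. If $t_m$ is upper and $R$ is an atom, then $\Lambda$ is positive just left of $R$ and near $+\infty$, so $[R,\infty)$ contains at least two zeros. If $t_m$ is lower, then $[R,\infty)$ contains at least one. The same holds on the left. Thus $d\ge2(n-f_0)+f$, and the two bounds on $d$ give $n\le k+f_0$. ∎

### B. Counting Atoms

**Lemma 7.** *For all sufficiently large $R$, the minimum in (8) satisfies*

*i) $\Gamma\le c^2$ if $g''\ge1$ on $J$;*

*ii) $\Gamma\le16$ if $g''\ge-1/2$ on $J$.*

*Proof.* Put $(\lambda,\eta)=(c,1)$ in case i) and $(\lambda,\eta)=(2,-\frac12)$ in case ii). In both cases $\iota(t)=t+\lambda g'(t)$ is nondecreasing on $J$. By Lemma 2, so is
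$$N(t)=\#\{i:\zeta_i(t)\le\iota(t)\}\in\{0,\dots,n-1\}.$$
Suppose that $\Gamma$ exceeds the stated bound, so that in particular $\Gamma>\lambda$. We prove three facts.

*(a) If a lower point $l$ has an upper point $u>l$, then $N(l)\le n-2$. If it has an upper point $u<l$, then $N(l)\ge1$.*

If $N(l)=n-1$, then $N=n-1$ on $[l,u]$. By (2), $t+V'(t)$ is an average of the $\zeta_i(t)$, so $V'\le\lambda g'$ there. Hence
$$V(u)\le g(l)+\lambda\big(g(u)-g(l)\big)\le\lambda g(u),$$
a contradiction. The second statement is symmetric.

*(b) If $l_1<u<l_2$ are lower, upper and lower, then $N(l_1)<N(l_2)$.*

Translate so that $u=0$. Suppose that both values equal $i$. Then $1\le i\le n-2$ by (a), and
$$a=\zeta_i(l_1)\le\iota(l_1),\qquad b=\zeta_{i+1}(l_2)>\iota(l_2).$$
Taylor's inequality at $l=l_1$ and $l=l_2$ gives
$$g(0)\ge g(l)-lg'(l)+\frac\eta2l^2=V(l)+\Big(\frac1\lambda+\frac\eta2\Big)l^2-\frac{\iota(l)\,l}{\lambda}.$$
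Since $l_1<0<l_2$, this remains true with $\iota(l_1)$ replaced by $a$ and $\iota(l_2)$ by $b$. In case i) the coefficient of $l^2$ exceeds 1, and (4) gives $g(0)\ge s^2V(0)$. In case ii) it equals $1/4$, and (5) gives $2g(0)\ge V(0)/8$. Either conclusion contradicts the assumption on $\Gamma$.

*(c) For large $R$, if $R$ is an atom then $N\le n-2$ on $J$, and if $-R$ is an atom then $N\ge1$ on $J$.*

If $x_n=R$, then (3) gives $\zeta_{n-1}(t)\ge R-V(t)/(R-t)$. On $J$, the function $V$ is bounded independently of $R$, so this exceeds $\iota(t)$ for large $R$. The other side is symmetric.

Now take the alternation of Lemma 6. If it has no lower point, then $k=1$ and $f_0=0$, so $n\le1$, which is impossible. Otherwise follow $N$ along its lower points, starting from 0 and finishing at $n-1$. By (a) and (b), each upper point accounts for an increase of at least one. By (c), so does each blocked end. Hence $n-1\ge k+f_0$, contradicting Lemma 6. ∎

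### C. The Approximation Theorem

**Theorem 1.** *Let $v$ be a positive function on $I$.*

*i) If $v$ is convex, some $V\in\mathcal V_\infty(I)$ is within the factor $c$ of $v$.*

*ii) If $0<\varphi<\infty$ and $v''\ge-2/\varphi$, some $V\in\mathcal V_\varphi(I)$ is within the factor 4 of $v$.*

*Proof.* In ii), replace $v$ by $\varphi v$, so that $\varphi=1$. Exhaust $I$ by compact intervals $J_k$. Extend $v|_{J_k}$ to $\mathbb R$ by two sufficiently steep rising rays, and convolve with a narrow Gaussian. This gives a positive real-analytic $v_k$ with the same lower bound on the second derivative, and with $|v_k/v-1|\le1/k$ on $J_k$.

For i), apply Lemma 7 i) to $g=kv_k/c+t^2/2$ and divide the resulting variance function by $k$. We obtain $V_k\in\mathcal V_k(\operatorname{int}J_k)$ with
$$v_k/c\le V_k\le cv_k+c^2t^2/(2k).$$
For ii), apply Lemma 7 ii) to $g=v_k/4$. We obtain $V_k\in\mathcal V_1(\operatorname{int}J_k)$ with $v_k/4\le V_k\le4v_k$. In both cases Lemma 1 completes the proof. ∎

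### D. A Three-Point Criterion

**Definition 3.** Let $v$ be positive and continuous on $I$, and let $0<\varphi\le\infty$. The *distortion* $\gamma_\varphi(v)$ is the infimum of the $\gamma$ such that some member of $\mathcal V_\varphi(I)$ is within the factor $\gamma$ of $v$. Let $A_\varphi(v)\in[1,\infty]$ be the least $A$ such that, for all $a<t<b$ in $I$,
$$v(t)\le A\left[\frac{(b-t)v(a)+(t-a)v(b)}{b-a}+\frac{(t-a)(b-t)}\varphi\right].\tag{9}$$

**Corollary 1.** *The divergence $d_\beta^v$ is comparable to $d_\beta^V$ for some $V\in\mathcal V_\varphi(I)$ if and only if $A_\varphi(v)<\infty$. More precisely,*
$$\sqrt{A_\infty}\le\gamma_\infty\le c\sqrt{A_\infty},\qquad\sqrt{A_\varphi}\le\gamma_\varphi\le4A_\varphi.$$

*Proof.* By (1), every member of $\mathcal V_\varphi$ satisfies (9) with $A=1$. This gives the lower bounds.

Let $\check v(t)$ be the infimum over $a,b$ of the bracket in (9). Then $\check v+t^2/\varphi$ is the convex envelope of $v+t^2/\varphi$, and $v/A_\varphi\le\check v\le v$. When $A_\varphi<\infty$, apply Theorem 1 to $\sqrt{A_\infty}\,\check v$ if $\varphi=\infty$, and to $\check v$ otherwise. ∎

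**Example 1.** The function $v=1+|\mu|$ is not analytic, so it is not a variance function. It is convex, so its beta divergence is within the factor $c$ of that of an infinitely divisible model.

**Example 2.** Wedderburn [2] used $v=\mu^2(1-\mu)^2$ for proportions. Here $A_\infty=\infty$, so no infinitely divisible model is comparable. However, $v''\ge-1$. For every $\varphi\le2$ there is therefore an exponential family whose variance is within the factor 4 of $\varphi v$ on all of $(0,1)$. It is carried by $[0,1]$, because $\int dt/v$ diverges at both ends.

## VI. Sharpness of the Constant

An extremal function has infinitely many corners, each of which looks like $1+t_+$ after rescaling. The slope used to leave one corner limits how well the next corner can be entered.

**Theorem 2.** *Let $v$ be the convex piecewise linear function on $(1,\infty)$ that interpolates $v(k)=k!$ at the positive integers. Then $\gamma_\varphi(v)=c$ for every $\varphi\in(0,\infty]$.*

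*Proof.* Theorem 1 gives the upper bound. Multiplying a variance function by a constant only changes $\varphi$. So we assume that $V\in\mathcal V_\varphi$ for some finite $\varphi$ and that $v\le V\le Cv$, and we prove $C\ge c^2$.

*Rescaling.* For $k\ge3$ and $|t|\le k$, put $V_k(t)=V(k+t/k)/k!$. The change of variable $X\mapsto k(X-k)$ shows that $V_k\in\mathcal V_{\varphi_k}$, where $\varphi_k=\varphi k^2k!\to\infty$. Also $v(k+t/k)/k!\to1+t_+$ locally uniformly.

The numbers $\rho_k=2V(k+\frac12)/(k+1)!$ lie in $[1,2C]$, so $\liminf(\rho_k-\rho_{k-1})\le0$. By Lemma 1, along a subsequence,
$$\rho_k\to\rho,\qquad\rho_{k-1}\to\rho'\ge\rho,\qquad V_k\to U\in\mathcal V_\infty(\mathbb R),$$
with $1+t_+\le U\le C(1+t_+)$.

The convex function $V_k+t^2/\varphi_k$ differs from $V_k$ by $o(1)$, uniformly on $[-k,k]$. Moreover,
$$V_k(-k)\le C/k,\qquad V_k(-k/2)=\rho_{k-1}/2,\qquad V_k(k/2)=(k+1)\rho_k/2.$$
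Extending the chord from $-k$ to $-k/2$ gives $U\ge\rho'\ge\rho$. Comparison with chords ending at $k/2$ gives $U'\le\rho$. Thus $Y=U/\rho\in\mathcal V_\infty(\mathbb R)$ satisfies $Y\ge1$ and $Y'\le1$.

*A differential inequality.* Since $\int dt/Y$ diverges at both ends, the canonical parameter of $Y$ ranges over $\mathbb R$. Write
$$F(\theta)=Y(\mu(\theta))=\int e^{\theta x}K(dx).$$
The function $F$ is bounded at $-\infty$, and $F'/F=Y'\le1$. Hence $K$ is carried by $[0,1]$, and $K\{0\}=F(-\infty)\ge1$. It follows that $F'\le F-1$, that is, $YY'\le Y-1$. As $Y$ is unbounded, it is strictly increasing and exceeds 1. Therefore
$$\big(Y+\log(Y-1)\big)'\le1.\tag{10}$$

*The constant.* Write $Y(0)=1+y$, and let $z>0$ solve $yz\,e^{1+y+z}=1$. Then $1/z>y$, so $Y(t)=1+1/z$ for some $t>0$. Integrating (10) gives
$$1+t\ge1+\frac1z-y+\log\frac1{yz}=2+z+\frac1z=(1+z)Y(t).$$
Since $1+t\le\rho Y(t)$, we get $\rho\ge1+z$. Hence
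$$C\ge U(0)\ge(1+y)(1+z)=1+S+e^{-1-S},\qquad S=y+z.$$
The inequality $e^{-1-S}=yz\le S^2/4$ forces $S\ge2w$. The function $1+S+e^{-1-S}$ increases for $S>0$, so $C\ge1+2w+w^2=c^2$. ∎

## VII. Conclusion

Up to a universal factor, being a variance function amounts to one inequality on the second derivative. Table I collects the results. For infinitely divisible models the factor is determined exactly. At a fixed dispersion we have only located the best factor between $c$ and 4.

**Table I.** Conditions on $v$ and worst-case distortion.

| Models | Necessary condition | Worst distortion under that condition |
|---|---|---|
| All dispersions | $v''\ge0$ | $c=1.40467\ldots$ |
| Dispersion $\varphi$ | $v''\ge-2/\varphi$ | between $c$ and 4 |

## VIII. Appendix: Proof of Lemma 3

The statement is unchanged if $F$ is multiplied by a positive constant or its argument is rescaled. A negative rescaling exchanges the two sides. We may therefore assume $F(0)=1$, $b=1$ and $-1\le a<1$. Note that
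$$H_y(\theta)=1+\int_0^\theta(D-y)F,\qquad H_{sy}=sH_y+(1-s)F\ge sH_y.\tag{11}$$

Let $F_q(t)=(1-q)e^{at}+qe^t$, and choose $q^*\in\mathbb R$ with $F_{q^*}'(0)=F'(0)$. The difference $E=F-F_{q^*}$ has a double zero at 0, and
$$(D-a)(D-1)E=\sum_jK_j(\zeta_j-a)(\zeta_j-1)e^{\zeta_jt}\ge0.$$
Hence $e^{-t}(D-a)E$ and $e^{-at}(D-1)E$ are nondecreasing and vanish at 0. Taking convex combinations, $t\,(D-y)E(t)\ge0$ for every $y\in[a,1]$. For such $y$, the function $(D-y)F_q$ is also nondecreasing in $q$. Consequently
$$H_y(\theta)\ge1+\int_0^\theta(D-y)F_q\qquad(a\le y\le1)\tag{12}$$
holds for all $\theta\ge0$ if $q\le q^*$, and for all $\theta\le0$ if $q\ge q^*$.

It is thus enough to find one $q$ for which (12) on $\theta\le0$ implies $H_{sa}\ge s^2$ there, and (12) on $\theta\ge0$ implies $H_s\ge s^2$ there.

**Case 1: $s\le a<1$.** Take $q=0$ and $y=a$, so that (12) reads $H_a\ge1$. For $\theta\le0$, (11) gives $H_{sa}\ge s$. For $\theta\ge0$, we have $H_s\ge H_a\ge1$.

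**Case 2: $0\le a<s$.** Take $q=(1-s)/(1-a)$. For $\theta\le0$, (12) gives $H_a\ge1+(1-s)(e^\theta-1)\ge s$, and so $H_{sa}\ge s^2$.

For $\theta\ge0$, it gives $H_s\ge1-\int_0^\theta h_a$, where
$$h_a(t)=\frac{(s-a)^2e^{at}}{1-a}-\frac{(1-s)^2e^t}{1-a}.$$
Put $\tau=2c-1=1+2w$. The equation defining $w$ says that $e^\tau=w^{-2}=s^2/(1-s)^2$. So $h_0\ge0$ on $[0,\tau]$ and $h_0(\tau)=0$.

For $0\le t\le\tau$, the logarithmic derivative in $a$ of the first fraction is
$$t-\frac2{s-a}+\frac1{1-a}\le\tau-\frac2s+1=0,$$
while the second fraction increases with $a$. Thus $h_a\le h_0$ on $[0,\tau]$. Since $e^{-t}h_a(t)$ decreases, $h_a\le0$ beyond $\tau$. Therefore
$$\int_0^\theta h_a\le\int_0^\tau h_0=s^2\tau-(1-s)^2(e^\tau-1)=1-s^2.$$

**Case 3: $a=-\alpha$ with $0<\alpha\le1$.** Take $q=12/25$. Since $s<5/7$, it suffices to bound $H_{5/7}$ for $\theta\ge0$ and $H_{5a/7}$ for $\theta\le0$.

For $\theta\ge0$, use (12), drop a factor $e^{-\alpha t}\le1$, and substitute $r=(1+\alpha)t$:
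$$\begin{aligned}175\,(1-H_{5/7})&\le\int_0^\infty\big[(65+91\alpha)e^{-\alpha t}-24e^t\big]_+dt\le\int_0^\infty\Big[91-\frac{26+24e^r}{1+\alpha}\Big]_+dr\\&\le\int_0^\infty[78-12e^r]_+\,dr=78\log\tfrac{13}2-66<84.\end{aligned}$$
For $\theta\le0$, (12) and $e^{\alpha t}\ge1$ give
$$175\,(1-H_{5a/7})\le\int_0^\infty\big[(84+60\alpha)e^{-t}-26\alpha\big]_+dt.$$
The right side is convex in $\alpha$. It equals 84 at $\alpha=0$ and $118-26\log\frac{72}{13}<84$ at $\alpha=1$. On either side, then, the bound obtained is
$$1-\tfrac{84}{175}=\tfrac{13}{25}>\tfrac{25}{49}>s^2.\qquad∎$$
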